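\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{\bf A separating example and a sharp rank condition for the generalized
Newton-based matrix splitting iteration method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} The generalized Newton-based matrix splitting (GNMS) method of
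Li and Chen treats $Ax-B|x|=c$ with the help of an auxiliary vector. We
construct $A$ and $B$ for which this method, with fixed parameters, converges
for every $c$ and every initial vector. By contrast, for each Newton-based
matrix splitting, and more generally for each stationary three-term splitting,
there is a $c$ whose solution is unique but not asymptotically stable. The
example is solvable for every $c$, though not always uniquely. We also show
that the known convergence condition for the GNMS method forces the largest
singular value of $A^{-1}B$ to be less than one. For equations solvable for
every $c$, the same bound on the second singular value guarantees that globally
convergent parameters exist, whereas the same bound on the third does not.
\end{quote}

\section{Introduction}\label{sec:intro}
For given $A,B\in\R^{n\times n}$ and $c\in\R^n$, the system of generalized
absolute value equations (GAVEs) asks for a vector $x\in\R^n$ with
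\begin{equation}\label{eq:gave}
Ax-B|x|=c,
\end{equation}
the absolute value being taken componentwise. The problem goes back to Rohn
\cite{rohn2004} and is equivalent to the linear complementarity problem; see the
survey \cite{survey}. We call the pair $(A,B)$ \emph{solvable} if
\eqref{eq:gave} has at least one solution for every $c$, and \emph{regular} if
it has exactly one solution for every $c$.

Many algorithms for \eqref{eq:gave} start from a splitting $A=M-N$ with $M$
nonsingular. After the shift matrix is absorbed into $M$ and $N$, the
Newton-based matrix splitting (NMS) method of Zhou, Wu and Li \cite{zhwl2021}
reads
\begin{equation}\label{eq:nms}
Mx^{k+1}=Nx^k+B|x^k|+c.
\end{equation}
It contains the Picard method \cite{rohf2014}, the modified Newton-type method
\cite{wacc2019} and its shift splitting variant \cite{liyi2021}. Li and Chen
\cite{lich2023} added an auxiliary vector and obtained the generalized NMS
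(GNMS) method, which is recalled in Algorithm~\ref{alg:gnms}. A second line of
work leads from the SOR-like method \cite{kema2017} and the fixed point
iteration (FPI) \cite{ke2020} to the relaxed-based matrix splitting (RMS) method
\cite{soso2023} and its generalization with momentum (GRMS) \cite{lich2023b}.
When $B$ is nonsingular, these four methods are instances of
Algorithm~\ref{alg:tts} (see Remark~\ref{rem:grms}), which we call a
three-term splitting (TTS). The NMS method is the TTS with $M_2=0$.

\begin{alg}[GNMS]\label{alg:gnms}
Fix $\tau>0$ and splittings $A=M-N$, $Q=Q_1-Q_2$, where $M$, $Q$ and $Q_1$ are
nonsingular. Starting from $x^0,y^0\in\R^n$, set for $k\ge0$
\begin{equation}\label{eq:gnms}
\begin{cases}
y^{k+1}=(1-\tau)y^k+\tau Q_1^{-1}(Q_2y^k+|x^k|),\\
x^{k+1}=M^{-1}(Nx^k+BQ_1y^{k+1}-BQ_2y^k+c).
\end{cases}
\end{equation}
\end{alg}

\begin{alg}[TTS]\label{alg:tts}
Fix real matrices with $A=M_0+M_1+M_2$ and $M_0$ nonsingular. Starting from
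$x^0,x^1\in\R^n$, solve for $k\ge1$
\begin{equation}\label{eq:tts}
M_0x^{k+1}+M_1x^k+M_2x^{k-1}=B|x^k|+c.
\end{equation}
\end{alg}

Li and Chen observe that \eqref{eq:gnms} does not have the form \eqref{eq:nms}
when $\tau\ne1$. This leaves open whether it can solve anything that
\eqref{eq:nms} cannot. Their convergence condition implies $\|A^{-1}B\|<1$
(Proposition~\ref{prop:picard}), in which case the Picard method already
converges. The best parameter in their experiments is $\tau=1$, for which the
vectors $x^k$ are exactly NMS iterates.

We answer this question and determine how far the norm condition can be relaxed
in terms of the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A^{-1}B$.
\begin{enumerate}
\item There is a solvable pair on which one GNMS iteration converges for all $c$
and all initial vectors, and is stable whenever the solution is unique. For
every TTS of this pair there is an open set of vectors $c$ for which the
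solution is unique but the local iteration matrix has spectral radius at least
one (Theorem~\ref{thm:sep}). This is the main result. The pair is not regular.
\item A solvable pair admits a globally convergent GNMS iteration if a suitable
rank-one change of $B$ makes it regular (Theorem~\ref{thm:conv}). In particular,
$\sigma_2<1$ suffices.
\item Rank one cannot be replaced by rank two. There is a solvable pair with
$\sigma_3=0$ on which, for almost every $c$, no GNMS iteration converges from
all initial vectors (Theorem~\ref{thm:ranktwo}).
\end{enumerate}

The convergence theorems of \cite{lich2023,lich2023b} rest on contraction
estimates and therefore apply only to regular pairs. Methods of other types are
known to converge globally for complementarity problems with a P-matrix
\cite{alle2022}, which are again regular, and for monotone equations
\cite{cyhm2023,waxi2026}, whose solution sets are convex.
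Theorem~\ref{thm:conv} allows several isolated solutions. Existence of solutions
in that situation has been studied through the mapping degree
\cite{howe1983,radons}. We know of no earlier example like the one in item~1.

Several ingredients are classical. Strongly graded diagonal step sizes were used
for linear systems by Fisher and Fuller \cite{fifu1958}. The principle that a
globally attracting iteration has total index one belongs to the theory in
\cite{krza1984}, and complementarity maps of degree other than $0,\pm1$ appear
in \cite{howe1983}. The building block of our main example is a cyclic
$3\times3$ P-matrix of the kind that Stickney and Watson \cite{stwa1978} used to
make pivoting methods cycle. Finding one splitting that is stable in many
orthants is a simultaneous stabilization problem in the sense of
\cite{blondel}.

Section~\ref{sec:prel} collects notation and known facts.
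Section~\ref{sec:main} proves the convergence theorem and shows that its rank
condition is sharp. Section~\ref{sec:example} contains the separating example,
and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}
\textbf{Notation.} We write $\|\cdot\|$ for the $2$-norm, $\rho(\cdot)$ for the
spectral radius, $\otimes$ for the Kronecker product and $e$ for a vector of
ones of the appropriate length. We put $x_\pm=(|x|\pm x)/2$, so that
\begin{equation}\label{eq:pm}
Ax-B|x|=(A-B)x_+-(A+B)x_-.
\end{equation}
The set of diagonal $n\times n$ matrices with entries in $[-1,1]$ is
$\mathcal D_n$. Those with diagonal entries $\pm1$ are \emph{sign matrices}. A
vector $x$ \emph{has sign matrix} $D$ if all components of $Dx$ are positive. A
P-matrix is a matrix whose principal minors are all positive. Piecewise affine
maps always have finitely many pieces.

\begin{lem}[\cite{wush2021}; {\cite[Theorem 7]{survey}}]\label{lem:reg}
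The pair $(A,B)$ is regular if and only if $A-BD$ is nonsingular for every
$D\in\mathcal D_n$.
\end{lem}

For any $x,x'$ there is $D\in\mathcal D_n$ with $|x|-|x'|=D(x-x')$. Since
$\mathcal D_n$ is compact, the solution for a regular pair is a Lipschitz
function of $c$. This function is also piecewise linear and positively
homogeneous.

\begin{lem}[{\cite[Theorem 3.3.7]{copa1992}}]\label{lem:P}
If $P$ is a P-matrix, then $x\mapsto Px_+-x_-$ is a bijection of $\R^n$.
\end{lem}

Call a zero of a map \emph{simple} if the map is affine near it, with a
nonsingular derivative. Its \emph{index} is the sign of the determinant of that
derivative. We need two standard consequences of degree theory.

\begin{lem}[{\cite[Chapter 6]{orrh1970}; \cite[Chapter 6]{copa1992}}]\label{lem:deg}
\leavevmode
\begin{itemize}
\item[(a)] Let $\Phi$ map a closed ball continuously into its interior. If all
zeros of $z-\Phi(z)$ in the ball are simple, then their indices sum to $1$.
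\item[(b)] Let $A-BD$ be nonsingular for every sign matrix $D$. Then the sum of
the indices of the zeros of $Ax-B|x|-c$ is the same for all $c$ for which no
solution has a zero component. If this sum is not zero, then $(A,B)$ is
solvable.
\end{itemize}
\end{lem}

\section{Convergence analysis of the GNMS method and its limits}\label{sec:main}
Substituting $Q_2=Q_1-Q$ turns \eqref{eq:gnms} into
\begin{equation}\label{eq:res}
\begin{cases}
y^{k+1}=y^k-\tau Q_1^{-1}(Qy^k-|x^k|),\\
x^{k+1}=x^k-M^{-1}\big(Ax^k-\tau B|x^k|-(1-\tau)BQy^k-c\big).
\end{cases}
\end{equation}
Hence the fixed points are exactly the pairs $(x^*,Q^{-1}|x^*|)$ in which $x^*$
solves \eqref{eq:gave}.

We first identify the equations covered by \cite[Theorem 3.1]{lich2023}. With
$\alpha=\|Q_1^{-1}Q_2\|$, $\beta=\|Q_1^{-1}\|$, $\gamma=\|M^{-1}N\|$,
$\mu=\|M^{-1}BQ_1\|$, $\nu=\|M^{-1}BQ_2\|$ and $f=|1-\tau|+\tau\alpha$, its
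hypothesis is
\begin{equation}\label{eq:lc}
|\gamma f-\tau\beta\nu|<1\quad\text{and}\quad
\tau\beta(\mu+\nu)<(1-\gamma)(1-f).
\end{equation}

\begin{prop}\label{prop:picard}
Parameters satisfying \eqref{eq:lc} exist if and only if $A$ is nonsingular and
$\|A^{-1}B\|<1$.
\end{prop}

\begin{proof}
For sufficiency take $M=A$, $Q=Q_1=I$ and $\tau=1$. Conversely, \eqref{eq:lc}
shows that $\gamma$ and $f$ lie on the same side of $1$. If both exceeded $1$,
we would get $\gamma f-\tau\beta\nu>\gamma+f-1>1$. So $\gamma<1$ and
$0<1-f\le\tau(1-\alpha)$. Thus $\alpha<1$, the matrix $A$ is nonsingular, and
the identity
$$
A^{-1}B=(I-M^{-1}N)^{-1}M^{-1}B(Q_1-Q_2)(I-Q_1^{-1}Q_2)^{-1}Q_1^{-1}
$$
gives $\|A^{-1}B\|\le\beta(\mu+\nu)/[(1-\gamma)(1-\alpha)]<1$.
\end{proof}

In the next theorem only a modified pair has to be regular.

\begin{thm}\label{thm:conv}
Let $\tau>0$, let $\Pi=pq^\top$ with $q^\top p=1$, and put
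$B_\tau=B(I+(\tau-1)\Pi)$. If $(A,B_\tau)$ is regular, then the following are
equivalent.
\begin{itemize}
\item[(a)] The GAVEs \eqref{eq:gave} has a solution for $c=Bp$ and for $c=-Bp$.
\item[(b)] The pair $(A,B)$ is solvable.
\item[(c)] There is $\varsigma\in\{-1,1\}$ such that, for all sufficiently small
$\delta>0$, the GNMS method with
\begin{equation}\label{eq:par}
M=A\diag(\delta^{-2},\delta^{-4},\dots,\delta^{-2n}),\quad Q=I,\quad
Q_1=\tau\big(I-\Pi+\varsigma\delta^{-2n-2}\Pi\big)
\end{equation}
has the following property. For every $c$, $x^0$ and $y^0$, the sequence
$z^k=(x^k,y^k)$ converges R-linearly to a point $z^*=(x^*,|x^*|)$, where $x^*$
solves \eqref{eq:gave}.
\end{itemize}
In this case there is, for each such $\delta$, a constant $C$ with
$\|z^k-z^*\|\le C\|z^0-z^*\|$ for all $k$ and $z^0$ whenever the solution is
unique. So a unique solution is asymptotically stable.
\end{thm}

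\begin{proof}
Clearly (c) implies (b) and (b) implies (a). Assume (a). The argument has four
steps. The letter $L$ denotes constants that depend only on $A,B,\tau,p,q$ and
may increase from line to line.

\textbf{Step 1: a scalar equation.} By Lemma~\ref{lem:reg}, $A$ is nonsingular.
Put $T=A^{-1}B_\tau$, $u=(1-\tau)A^{-1}Bp$ and $b=A^{-1}c$. Since
$A^{-1}B=T+uq^\top$, the GAVEs \eqref{eq:gave} is equivalent to
$$
x-T|x|=u\xi+b,\qquad \xi=q^\top|x|.
$$
Let $X(d)$ be the unique solution of $x-T|x|=d$, and let
$g_b(\xi)=\xi-q^\top|X(u\xi+b)|$.

We claim that $g_0(1)g_0(-1)<0$. If $\tau=1$, then $g_0(\xi)=\xi$. If
$\tau\ne1$, then (a) and positive homogeneity show that both functions
$g_{\pm u}(\xi)=g_0(\xi\pm1)\mp1$ have a zero. So the positively homogeneous
function $g_0$ takes the values $1$ and $-1$, and the claim follows. Set
$\varsigma=\sign g_0(1)$ and $g=\varsigma g_b$. As $g_b-g_0$ is bounded,
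\begin{equation}\label{eq:coercive}
\xi g(\xi)>0\quad\text{for all large }|\xi|.
\end{equation}

\textbf{Step 2: new variables.} Replace $(x,y)$ by
$$
\xi=q^\top y,\qquad w=(x,\xi)\in\R^{n+1},\qquad v=(I-\Pi)(y-|x|),
$$
so that $y=(I-\Pi)|x|+p\xi+v$. Define
$$
F(w)=\big(x-T|x|-u\xi-b,\ \varsigma(\xi-q^\top|x|)\big)\in\R^{n+1}.
$$
A prime will mark the next iterate. By \eqref{eq:res} and \eqref{eq:par},
\begin{equation}\label{eq:wv}
w_i'=w_i-\delta^{2i}\big(F_i(w)+(Rv)_i\big)\quad(1\le i\le n+1),\qquad
v'=(I-\Pi)(|x|-|x'|),
\end{equation}
where $Rv=((\tau-1)A^{-1}Bv,\,0)$.

Let $T_i$ be the leading $i\times i$ block of $T$. The determinant $\det(I-TD)$
has no zero on $\mathcal D_n$ and equals $1$ at $D=0$. Taking $D=\diag(D_i,0)$
shows that $\det(I-T_iD_i)>0$ on $\mathcal D_i$, so $(I,T_i)$ is regular.
Consequently, for $1\le i\le n$ there is a unique vector $w^{[i]}$ that agrees
with $w$ in the components $i+1,\dots,n+1$ and satisfies $F_1=\dots=F_i=0$. It
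is an $L$-Lipschitz function of those components. Put $w^{[0]}=w$ and
$$
G_i(w)=F_i(w^{[i-1]})\qquad(1\le i\le n+1).
$$
Then $G_i$ is $L$-Lipschitz and depends only on $w_i,\dots,w_{n+1}$, and
$G_{n+1}(w)=g(\xi)$.

Let $i\le n$, and let $w$ and $\tilde w$ differ only in component $i$. The
vector $h$ of the first $i$ components of $w^{[i-1]}-\tilde w^{[i-1]}$ satisfies
$$
(I-T_iD_i)h=\big(0,\dots,0,G_i(w)-G_i(\tilde w)\big)^\top
$$
for some $D_i\in\mathcal D_i$. By Cramer's rule and compactness,
\begin{equation}\label{eq:slope}
\frac{G_i(w)-G_i(\tilde w)}{w_i-\tilde w_i}
=\frac{\det(I-T_iD_i)}{\det(I-T_{i-1}D_{i-1})}\in[1/L,L],
\end{equation}
where $D_{i-1}$ is the leading block of $D_i$ and an empty determinant is $1$.
So $G_i$ increases with $w_i$ and vanishes exactly at $w_i=w^{[i]}_i$.

\textbf{Step 3: a Lyapunov function.} Put $r_0=\|v\|$, $r_i=|G_i(w)|$ for
$1\le i\le n+1$, and
$$
\Psi_0=\|v\|,\qquad \Psi_i=|w_i-w_i^{[i]}|\quad(1\le i\le n),\qquad
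\Psi_{n+1}=\int_0^\xi\sign g(t)\,dt .
$$
By \eqref{eq:slope}, $\Psi_j\le Lr_j$ for $j\le n$. Since
$w^{[j]}=(w^{[j]})^{[j-1]}$, we also have $\|w^{[j-1]}-w^{[j]}\|\le L\Psi_j$.
Hence $|F_i(w)-G_i(w)|\le L\sum_{1\le j<i}r_j$, and \eqref{eq:wv} yields
\begin{equation}\label{eq:step}
\big|w_i'-\big(w_i-\delta^{2i}G_i(w)\big)\big|\le L\delta^{2i}\sum_{j=0}^{i-1}r_j,
\qquad |w_i'-w_i|\le L\delta^{2i}\sum_{j=0}^{i}r_j .
\end{equation}
Suppose that only $w_i$ moves, from $w_i$ to $w_i-\delta^{2i}G_i(w)$. If
$L\delta^2<1$, then $G_i$ keeps its sign along the way, so $\Psi_i$ decreases by
exactly $\delta^{2i}r_i$. This holds for $i=n+1$ as well. Moreover, $\Psi_i$ is
an $L$-Lipschitz function of $w_i,\dots,w_{n+1}$. Therefore \eqref{eq:step}
gives
\begin{equation}\label{eq:psi}
\Psi_i'\le\Psi_i-\delta^{2i}r_i+L\delta^{2i}\sum_{j=0}^{i-1}r_j
+L\sum_{l=i+1}^{n+1}\delta^{2l}\sum_{j=0}^{l}r_j .
\end{equation}
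The formula for $v'$ in \eqref{eq:wv} shows that \eqref{eq:psi} also holds for
$i=0$.

Let $V=\sum_{i=0}^{n+1}\delta^{-i}\Psi_i$ and $\varrho=\sum_{j=0}^{n+1}r_j$.
Multiply \eqref{eq:psi} by $\delta^{-i}$ and sum over $i$. Each positive term
containing $r_j$ then carries a factor $\delta^i$ with $i>j$, or a factor
$\delta^{2l-i}$ with $2l-i\ge l+1\ge j+1$. Thus, for all $\delta$ below a
threshold that does not depend on $c$,
\begin{equation}\label{eq:lyap}
V'\le V-(1-L\delta)\sum_{j=0}^{n+1}\delta^jr_j\le V-\tfrac12\delta^{n+1}\varrho .
\end{equation}

\textbf{Step 4: convergence.} By \eqref{eq:coercive}, $V$ is bounded below. So
its values $V_k$ along the iteration decrease to a limit $V_*$, and
$\sum_k\varrho_k<\infty$. By \eqref{eq:step}, $w^k$ converges, and $v^k\to0$.
Hence $z^k$ converges to a fixed point $z^*$, with $V(z^*)=V_*$ and
\begin{equation}\label{eq:tail}
\|z^k-z^*\|\le L\sum_{l\ge k}\varrho_l\le2L\delta^{-n-1}(V_k-V_*).
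\end{equation}

The function $g$ is piecewise affine and vanishes at $\xi^*=\lim\xi^k$. On each
side of $\xi^*$ it is therefore locally either zero or affine with nonzero
slope. In both cases $|\Psi_{n+1}(\xi)-\Psi_{n+1}(\xi^*)|=O(|g(\xi)|)$ as
$\xi\to\xi^*$. It follows that $V_k-V_*=O(\varrho_k)=O(V_k-V_{k+1})$. So
$V_k-V_*$ eventually decreases geometrically, and \eqref{eq:tail} gives R-linear
convergence.

Finally, $V$ is a Lipschitz function of $z$, so
$V_k-V_*\le V(z^0)-V(z^*)\le L\delta^{-n-1}\|z^0-z^*\|$. Together with
\eqref{eq:tail}, this proves the last assertion.
\end{proof}

\begin{cor}\label{cor:sigma}
Let $(A,B)$ be solvable, and assume one of the following.
\begin{itemize}
\item[(a)] $A$ is nonsingular and $\sigma_2(A^{-1}B)<1$.
\item[(b)] There is a regular pair $(A,\hat B)$ such that $B-\hat B$ has rank one
and $\det B\det\hat B>0$.
\end{itemize}
Then some GNMS iteration converges R-linearly to a solution for every $c$ and
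every initial vector.
\end{cor}

\begin{proof}
(a) Let $p=q$ be a unit right singular vector of $A^{-1}B$ for $\sigma_1$, and
choose $\tau>0$ with $\tau\sigma_1<1$. Then
$\|A^{-1}B_\tau\|=\max\{\tau\sigma_1,\sigma_2\}<1$, so $(A,B_\tau)$ is regular.

(b) Write $\hat B=B(I+p\hat q^\top)$. Regularity is an open condition by
Lemma~\ref{lem:reg}, so after a small change of $\hat q$ we may assume
$\hat q^\top p\ne0$. With $\tau=1+\hat q^\top p=\det\hat B/\det B>0$ and
$q=\hat q/(\tau-1)$ we get $B_\tau=\hat B$.
\end{proof}

\begin{rem}
Corollary~\ref{cor:sigma} covers pairs that are not regular. For instance, take
$A=I$ and $B=\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$. This
pair is solvable but not regular \cite{radons}, and it has $\sigma_1=2$ and
$\sigma_2=0$. The parameters \eqref{eq:par} serve to prove convergence, and we
make no claim that they are efficient.
\end{rem}

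The next result shows that $\sigma_2$ cannot be replaced by $\sigma_3$.

\begin{thm}\label{thm:ranktwo}
Let $n=3$, $A=I$ and $B=6I-2ee^\top$, so that $A^{-1}B$ has singular values
$6,6,0$. Then $(A,B)$ is solvable. However, for almost every $c$, each GNMS
iteration fails to converge from some initial vector.
\end{thm}

\begin{proof}
We have $\det(I-BD)=1-4\sum_id_i+12\sum_{i<j}d_id_j$. For a sign matrix with
$3,2,1,0$ positive entries, this equals $25,-15,-7,49$, respectively. For $c=e$,
the system \eqref{eq:gave} says that $e^\top x=3$ and that the three numbers
$6|x_i|-x_i$ have a common value $t$. Then $t>0$ and $x_i\in\{t/5,-t/7\}$, so at
least two components are positive. The solutions are thus $e$ and the three
permutations of $(7,7,-5)^\top/3$. Their indices sum to $-2$, and $(A,B)$ is
solvable by Lemma~\ref{lem:deg}(b).

Now let $c$ be such that no solution has a zero component. This excludes only a
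subset of finitely many planes. Let $\Phi:\R^6\to\R^6$ be a GNMS iteration map.
It has finitely many fixed points and is affine near each of them. If $J$ is the
derivative at a fixed point and $D$ is the sign matrix of the corresponding
solution, then \eqref{eq:res} gives
$$
I-J=\begin{bmatrix}M^{-1}&0\\0&\tau Q_1^{-1}\end{bmatrix}
\begin{bmatrix}A-\tau BD&(\tau-1)BQ\\-D&Q\end{bmatrix}.
$$
The last factor has determinant $\det Q\det(A-BD)$. By Lemma~\ref{lem:deg}(b),
the numbers $\sign\det(I-J)$ therefore sum to $2$ or $-2$.

Suppose that every orbit of $\Phi$ converges, and let $\mathcal U$ be an open
ball containing the fixed points. The open sets $\Phi^{-k}(\mathcal U)$,
$k\ge1$, cover $\R^6$. So for each compact set $\mathcal C$ there is an integer
$k(\mathcal C)$ such that every orbit starting in $\mathcal C$ visits
$\mathcal U$ at one of the steps $1,\dots,k(\mathcal C)$. It follows that the
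compact set
$$
\mathcal K=\bigcup_{k=0}^{k(\overline{\mathcal U})}\Phi^k(\overline{\mathcal U})
$$
satisfies $\Phi(\mathcal K)\subseteq\mathcal K$. Choose a closed ball
$\mathcal B$ with $\mathcal K$ in its interior, and an odd integer
$l\ge k(\mathcal B)$. Then $\Phi^l(\mathcal B)\subseteq\mathcal K$.

A convergent periodic orbit is constant, so $\Phi^l$ and $\Phi$ have the same
fixed points. These are isolated and $\Phi^l$ is affine near them, so each
matrix $I-J^l$ is nonsingular. Since $l$ is odd, $1-\lambda^l$ and $1-\lambda$
have the same sign for real $\lambda$, while conjugate pairs of eigenvalues
contribute positive factors. Hence $\sign\det(I-J^l)=\sign\det(I-J)$. By
Lemma~\ref{lem:deg}(a) these signs sum to $1$, a contradiction.
\end{proof}

\begin{rem}
For this pair and the rank-two projector $\Pi=I-ee^\top/3$ we have
$B_\tau=\tau B$, and $(A,B_\tau)$ is regular for $0<\tau<1/6$. So
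Theorem~\ref{thm:conv} does not extend to projectors of rank two.
\end{rem}

\section{Separating example}\label{sec:example}
We now exhibit a pair to which Theorem~\ref{thm:conv} applies and on which every
TTS fails. It consists of many copies of a cyclic P-matrix, weakly coupled by a
matrix of rank one.

\begin{exam}\label{exam:main}
For an integer $m\ge1$ put
$$
r=55m+132,\qquad n=3r,\qquad \kappa=8+\frac1m,\qquad
s=\frac{3r}{11}+\kappa=15m+44+\frac1m .
$$
Let
$$
S=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\qquad
P_0=3I+8S+S^2=\begin{bmatrix}3&1&8\\8&3&1\\1&8&3\end{bmatrix},\qquad
P=I_r\otimes P_0-\frac1see^\top,
$$
and take $A=(I+P)/2$ and $B=(I-P)/2$. By \eqref{eq:pm}, the GAVEs
\eqref{eq:gave} becomes $Px_+-x_-=c$.
\end{exam}

Near a solution with sign matrix $D$, the errors of \eqref{eq:tts} obey a linear
recursion with the matrix
$$
J_D=\begin{bmatrix}M_0^{-1}(BD-M_1)&-M_0^{-1}M_2\\I&0\end{bmatrix}.
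$$
Such a solution is asymptotically stable if and only if $\rho(J_D)<1$.

\begin{thm}\label{thm:sep}
For all sufficiently large $m$, the pair in Example~\ref{exam:main} has the
following properties.
\begin{itemize}
\item[(a)] The pair is solvable and $B$ is nonsingular. There is a GNMS
iteration that converges R-linearly to a solution for every $c$ and every
initial vector, and for which every unique solution is asymptotically stable.
\item[(b)] For every TTS, in particular for every NMS iteration, there are a
sign matrix $D$ with $\rho(J_D)\ge1$ and a nonempty open set of vectors $c$ for
which \eqref{eq:gave} has exactly one solution, and this solution has sign
matrix $D$.
\item[(c)] For these $c$, the TTS diverges from almost every $(x^0,x^1)$ if
$M_2$ is nonsingular. Likewise, the NMS iteration diverges from almost every
$x^0$ if $N+BD'$ is nonsingular for all sign matrices $D'$, which holds for
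almost every splitting.
\end{itemize}
\end{thm}

The proof uses three lemmas. The first turns stability into an inequality that
is linear in the splitting.

\begin{lem}\label{lem:trace}
If $\rho(J_D)<1$, then $H=A-BD$ is nonsingular and
$\tr\big(H^{-1}(M_0-M_2)\big)>0$.
\end{lem}

\begin{proof}
Let $\lambda_1,\dots,\lambda_{2n}$ be the eigenvalues of $J_D$. Then
$$
\det\big(z^2M_0+z(M_1-BD)+M_2\big)=\det M_0\prod_{l=1}^{2n}(z-\lambda_l).
$$
At $z=1$ this gives $\det H\ne0$. Since $2M_0+M_1-BD=H+M_0-M_2$, the logarithmic
derivative at $z=1$ is
$$
n+\tr\big(H^{-1}(M_0-M_2)\big)=\sum_{l=1}^{2n}\frac1{1-\lambda_l}.
$$
Each term on the right has real part greater than $1/2$.
\end{proof}

Partition vectors and sign matrices into $r$ blocks of order three. A block of a
sign matrix has \emph{type} $i\in\{0,1,2,3\}$ if it has $i$ positive entries.
Cyclic shifts within a block commute with $P$, so in computations we may assume
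that the positive entries come first. Let $E_i$ be the $3\times3$ diagonal
matrix whose first $i$ diagonal entries are $1$ and whose other entries are $0$,
and let $W_i=P_0E_i+I-E_i$. Then $W_0^{-1}=I$ and
$$
W_1^{-1}=\frac13\begin{bmatrix}1&0&0\\-8&3&0\\-1&0&3\end{bmatrix},\quad
W_2^{-1}=\begin{bmatrix}3&-1&0\\-8&3&0\\61&-23&1\end{bmatrix},\quad
W_3^{-1}=\frac{I-23S+61S^2}{468}.
$$
Define $a_i=W_i^{-1}e$, $b_i^\top=e^\top E_iW_i^{-1}$, $\chi_i=b_i^\top e$, and
the row vectors
$$
\alpha_i=\big(\tr(W_i^{-1}S^l)\big)_{l=0,1,2},\qquad
\beta_i=\big(b_i^\top S^la_i\big)_{l=0,1,2}.
$$
Table~\ref{tab:data} lists these quantities. In each row,
$e^\top a_i=3-11\chi_i$.

\begin{table}[ht]
\centering\small
\caption{Exact data for the four block types.}\label{tab:data}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccccc}
\toprule
$i$&$a_i^\top$&$b_i^\top$&$\chi_i$&$\alpha_i$&$\beta_i$\\
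\midrule
$0$&$(1,1,1)$&$(0,0,0)$&$0$&$(3,0,0)$&$(0,0,0)$\\
$1$&$\frac13(1,-5,2)$&$\frac13(1,0,0)$&$\frac13$&$\frac13(7,-1,-8)$&$\frac19(1,2,-5)$\\
$2$&$(2,-5,39)$&$(-5,2,0)$&$-3$&$(7,60,-31)$&$(-20,-191,103)$\\
$3$&$\frac1{12}(1,1,1)$&$\frac1{12}(1,1,1)$&$\frac14$&$\frac1{156}(1,61,-23)$&$\frac1{48}(1,1,1)$\\
\bottomrule
\end{tabular}
\end{table}

Given a sign matrix $D$, let $\omega_i$ be the fraction of its blocks that have
type $i$, and put
$$
\Delta=s-r\sum_{i=0}^3\omega_i\chi_i .
$$
We call $D$ \emph{admissible} if $\Delta>0$ and $\omega_2\le1/4$. Assemble the
block diagonal matrices $W,E$ and the vectors $a,b\in\R^n$ from
$W_i,E_i,a_i,b_i$ according to the types of the blocks. Then
$A-BD=W-s^{-1}ee^\top E$ and $b^\top e=s-\Delta$. For admissible $D$, the
Sherman--Morrison formula shows that $A-BD$ is nonsingular and
\begin{equation}\label{eq:sm}
(A-BD)^{-1}=W^{-1}+\frac1\Delta ab^\top .
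\end{equation}

The second lemma shows that an iteration cannot avoid any admissible orthant.

\begin{lem}\label{lem:unique}
If $D$ is admissible, then there is a nonempty open set of vectors $c$ for which
\eqref{eq:gave} has exactly one solution, and this solution has sign matrix $D$.
\end{lem}

\begin{proof}
The principal minors of $P_0$ of orders $1,2,3$ are $3,1,468$. By
Lemma~\ref{lem:P}, the equation $P_0x_+-x_-=v$ has a unique solution $Y(v)$ for
each $v\in\R^3$. The function $h(v)=e^\top Y(v)_+$ is piecewise linear, with some
Lipschitz constant $L$. Put
$$
d(v,\xi)=\frac{h(v+\xi e)-h(v)}{\xi}\qquad(\xi\ne0).
$$
While $Y(v+\xi e)$ stays in a closed orthant of type $i$, the function
$\xi\mapsto h(v+\xi e)$ has slope $\chi_i$. Hence $d(v,\xi)\le\chi_1=1/3$ for
all $v$ and $\xi$. Also $h(\xi e)=\max\{\xi,0\}/4$, so $d(v,\xi)\le1/4$ when $v$
is a multiple of $e$.

Let $x^*$ have sign matrix $D$ and blocks $x^*_{(j)}$. Put $c=(A-BD)x^*$ and
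$v_j=Y^{-1}(x^*_{(j)})$. Writing $\xi=e^\top(x_+-x^*_+)/s$, we see that $x$
solves \eqref{eq:gave} if and only if its blocks are $Y(v_j+\xi e)$, where
$$
\sum_{j=1}^r\big(h(v_j+\xi e)-h(v_j)\big)=s\xi .
$$
So $x^*$ is the only solution if $\sum_jd(v_j,\xi)<s$ for all $\xi\ne0$.

Fix $\varepsilon>0$ with $13/48+2L\varepsilon<3/11$, and impose two conditions
on $x^*$.
\begin{itemize}
\item[(i)] If block $j$ is not of type $1$, then $Y(v_j+\xi e)$ stays in one open
orthant for $|\xi|\le1$.
\item[(ii)] If block $j$ is not of type $2$, then $v_j$ has distance less than
$\varepsilon$ from the line $\R e$.
\end{itemize}
These conditions are open. They can be met by taking $-2e$ for the blocks of
type $0$, $2e$ for type $3$, a very short vector for type $1$, and a large
multiple of any vector with the required signs for type $2$.

For $0<|\xi|\le1$, condition (i) and the bound $d\le\chi_1$ give
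$\sum_jd(v_j,\xi)\le s-\Delta<s$. For $|\xi|\ge1$, condition (ii) and
$\omega_2\le1/4$ give
$$
\sum_{j=1}^rd(v_j,\xi)\le r\Big(\frac14+\frac{\omega_2}{12}+2L\varepsilon\Big)
<\frac{3r}{11}<s .
$$
Since $A-BD$ is nonsingular, the resulting vectors $c$ form an open set.
\end{proof}

The third lemma shows that the inequalities of Lemma~\ref{lem:trace} cannot hold
in all admissible orthants at once.

\begin{lem}\label{lem:cone}
Let $m$ be sufficiently large. Then for every $K\in\R^{n\times n}$ there is an
admissible $D$ with $\tr\big((A-BD)^{-1}K\big)\le0$.
\end{lem}

\begin{proof}
Suppose that, for infinitely many $m$, some $K$ makes this trace positive for
all admissible $D$.

\textbf{Step 1: symmetrization.} Consider the group of permutation matrices $U$
generated by the cyclic shifts within single blocks and by the permutations of
the blocks. Each $U$ commutes with $A$ and $B$, and $U^\top DU$ is admissible
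whenever $D$ is. So we may replace $K$ by the average of the matrices
$UKU^\top$. Then all diagonal blocks of $K$ are the same circulant matrix, and
all entries outside them are equal. We can thus write
$$
K=I_r\otimes(\theta_0I+\theta_1S+\theta_2S^2)+\frac{r\zeta}{11s}ee^\top,
\qquad\theta=(\theta_0,\theta_1,\theta_2)^\top .
$$
As $D=-I$ is admissible, $K\ne0$, and we normalize $\|(\theta,\zeta)\|=1$.

We have $e^\top a=3r-11(s-\Delta)=11(\Delta-\kappa)$. Hence \eqref{eq:sm} gives
$e^\top(A-BD)^{-1}e=11s(1-\kappa/\Delta)$, and for every admissible $D$
\begin{equation}\label{eq:test}
0<\frac1r\tr\big((A-BD)^{-1}K\big)
=\sum_{i=0}^3\omega_i(\alpha_i\theta+\zeta)
+\frac1\Delta\Big(\sum_{i=0}^3\omega_i\beta_i\theta-\kappa\zeta\Big).
\end{equation}
Pass to a subsequence of the integers $m$ along which $(\theta,\zeta)$ converges
to a unit vector $(\bar\theta,\bar\zeta)$.

\textbf{Step 2: a nearly singular orthant.} Take $54m+132$ blocks of type $1$ and
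$m$ blocks of type $2$. Then $\Delta=1/m$ and $\omega_2<1/55$, so $D$ is
admissible. Multiply \eqref{eq:test} by $55\Delta$ and let $m\to\infty$. Since
$54\beta_1+\beta_2=-(14,179,-73)$, we obtain
\begin{equation}\label{eq:near}
(14,179,-73)\,\bar\theta+440\,\bar\zeta\le0 .
\end{equation}

\textbf{Step 3: orthants with large $\Delta$.} Let $\omega$ be any probability
vector with
\begin{equation}\label{eq:range}
\omega_2<\frac14\quad\text{and}\quad\sum_{i=0}^3\omega_i\chi_i<\frac3{11}.
\end{equation}
Choose sign matrices whose type fractions tend to $\omega$ as $m\to\infty$. Then
$\Delta\to+\infty$, so they are eventually admissible, and \eqref{eq:test}
yields
\begin{equation}\label{eq:far}
\ell(\omega):=\sum_{i=0}^3\omega_i(\alpha_i\bar\theta+\bar\zeta)\ge0 .
\end{equation}

\textbf{Step 4: the contradiction.} Table~\ref{tab:data} gives the identities
\begin{align}
173\alpha_0+48\alpha_2+156\cdot167\,\alpha_3&=73\,(14,179,-73),\label{eq:id1}\\
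-\tfrac13\alpha_0+3\alpha_1-\alpha_2+156\alpha_3&=0.\label{eq:id2}
\end{align}
The coefficients on the left sum to $26273$ and $473/3$, respectively. Put
$t=17541/473$, so that $37<t<38$ and $26273+473t/3=73\cdot440$. Then
$$
\bar\omega=\frac1{73\cdot440}\Big(173-\frac t3,\ 3t,\ 48-t,\ 156(167+t)\Big)
$$
is a probability vector with positive entries, and
$440\sum_i\bar\omega_i\alpha_i=(14,179,-73)$ by \eqref{eq:id1} and
\eqref{eq:id2}. Thus \eqref{eq:near} says that $\ell(\bar\omega)\le0$.

On the other hand, $\bar\omega_1,\bar\omega_2<1/4$ and
$\sum_i\bar\omega_i\chi_i\le1/4+\bar\omega_1/12<3/11$. So \eqref{eq:range}, and
hence \eqref{eq:far}, holds for all probability vectors near $\bar\omega$. The
linear function $\ell$ therefore has a local minimum with value zero at an
interior point of the simplex, and it vanishes on the whole simplex. This means
that $\alpha_i\bar\theta+\bar\zeta=0$ for $i=0,1,2,3$. Now \eqref{eq:id2} gives
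$473\bar\zeta/3=0$. Since $\alpha_0,\alpha_1,\alpha_2$ are linearly independent,
$\bar\theta=0$ as well. This contradicts $\|(\bar\theta,\bar\zeta)\|=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(a) Put $\hat P=I_r\otimes P_0$. Both $P$ and $\hat P$ leave $e^\perp$ invariant,
and they agree there. Moreover, $\hat Pe=12e$ and $Pe=\lambda e$ with
$$
\lambda=12-\frac{3r}s=1+\frac{11\kappa}s>1 .
$$
The eigenvalues of $P_0$ are $12$ and a nonreal pair. So $1$ is not an eigenvalue
of $P$, and $B$ is nonsingular. Choose
$$
p=\frac en,\qquad q=e,\qquad\tau=\frac{11(\lambda+1)}{13(\lambda-1)}>0 .
$$
On $e^\perp$ we have $A+B_\tau=I$ and $A-B_\tau=\hat P$. On the line $\R e$ these
two matrices act as multiplication by $(\lambda+1)/13$ and $12(\lambda+1)/13$.
Hence $A+B_\tau$ is nonsingular and, by \eqref{eq:pm},
$$
Ax-B_\tau|x|=(A+B_\tau)(\hat Px_+-x_-).
$$
As $\hat P$ is a P-matrix, $(A,B_\tau)$ is regular by Lemma~\ref{lem:P}. The
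vector $Bp$ is a multiple of $e$, and \eqref{eq:gave} has the solutions
$e/\lambda$ for $c=e$ and $-e$ for $c=-e$. By positive homogeneity, condition
(a) of Theorem~\ref{thm:conv} holds, and that theorem gives the claim.

(b) Apply Lemma~\ref{lem:cone} to $K=M_0-M_2$. The resulting admissible $D$ has
$\rho(J_D)\ge1$ by Lemma~\ref{lem:trace}, and Lemma~\ref{lem:unique} provides the
vectors $c$.

(c) The limit of a convergent sequence \eqref{eq:tts} is the unique solution
$x^*$. So the error $(x^k-x^*,x^{k-1}-x^*)$ eventually lies in
$\{z:J_D^lz\to0\text{ as }l\to\infty\}$, which is a proper subspace because
$\rho(J_D)\ge1$. If $M_2$ is nonsingular, every affine piece of the iteration map
is nonsingular, so preimages of null sets are null. The initial data of
convergent sequences thus lie in a countable union of null sets. The same
argument applies to \eqref{eq:nms} on $\R^n$, whose pieces have the derivatives
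$M^{-1}(N+BD')$. Each $\det(N+BD')$ is a nonzero polynomial in the entries of
$N$, so these derivatives are nonsingular for almost every splitting.
\end{proof}

\begin{rem}\label{rem:grms}
The GRMS method \cite{lich2023b} can be written as
$$
Mx^{k+1}=Nx^k+BQy^k+c,\qquad
Q_1(y^{k+1}-y^k)=\vartheta(|x^{k+1}|-Qy^k)+H(x^{k+1}-x^k),
$$
with $\vartheta>0$, an arbitrary matrix $H$, and nonsingular $M,Q,Q_1$. It
contains the RMS, FPI and SOR-like methods. If $B$ is nonsingular, the first
equation makes $(x^k,y^k)\mapsto(x^{k+1},x^k)$ an affine bijection. Eliminating
$y$ from the second equation and multiplying by $B/\vartheta$ gives a TTS with
$M_0=\vartheta^{-1}BQ_1(BQ)^{-1}M$. Hence Theorem~\ref{thm:sep}(b) applies to the
GRMS method. It also applies to all seven methods with which the GNMS method is
compared in \cite[Section 4]{lich2023}, whatever their parameters.
\end{rem}

\begin{rem}
In Theorem~\ref{thm:sep} the parameters of every method may depend on $A$ and
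$B$, but not on $c$ or $k$. The pair is not regular: $\det(A-BD)=\Delta\det W/s$
is positive when all blocks have type $0$ and negative when all have type $1$.
Nevertheless, the failure in (b) occurs at right-hand sides whose solution is
unique.
\end{rem}

\section{Conclusions}\label{sec:concl}
The GNMS method is a strict generalization of the NMS method: there is a
solvable, nonregular pair on which it converges for all data, while no NMS
iteration and no three-term splitting is asymptotically stable at all unique
solutions. The original convergence condition cannot detect this, because it
forces $\sigma_1(A^{-1}B)<1$. For solvable pairs, globally convergent GNMS
parameters exist under the weaker condition $\sigma_2(A^{-1}B)<1$, and they need
not exist under $\sigma_3(A^{-1}B)<1$. Our separating example has large order,
and we have not determined the smallest order in which such an example exists.

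\end{document}
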